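# THE COST OF DROPPING THE CONSTRAINT SET FROM THE RANDOMLY RELAXED HYBRID METHOD IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Buong made the last step of the CQ method explicit by removing the constraint set $C$ from it. We ask what this costs. We consider a contraction with fixed point $p$ and independent relaxation parameters, uniform on $[c,1]$. For $c\le 1/3$, the half-space iterates almost surely either end on the segment $[x_0,p]$ or satisfy $\sum\|x_k-p\|^{1/2}=\infty$. In contrast, the CQ method converges linearly almost surely if $C$, seen from $x_0$, has an acute corner at $p$ and $c$ is small enough. In dimension at least three, with $x_0$ interior to $C$, this guarantee fails for some contraction whenever $C$ is obtuse at $p$. The first two results carry over to variational inequalities with a sharp solution fixed by a nonexpansive semigroup.

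AMS Mathematics Subject Classification: 47H09, 47H20, 47J25, 65K15.

Key words and phrases: Hybrid method, CQ method, linear convergence, random relaxation.

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. We write $P_C$ for the metric projection onto $C$ and $N_C(x)$ for the normal cone at $x$. A mapping $T:C\to C$ is a $q$-contraction if $\|Tx-Ty\|\le q\|x-y\|$ with $0\le q<1$. It is nonexpansive if this holds with $q=1$.

Haugazeau [4], and later Solodov and Svaiter [12], forced strong convergence by projecting the starting point onto the intersection of two half-spaces; see [1] for the general theory. For a nonexpansive $T$ with a fixed point, Nakajo and Takahashi [9] introduced the CQ method

$$\begin{aligned}
&x_0\in C,\qquad z_k=x_k-\mu_k(x_k-Tx_k),\\
&H_k=\{z\in H:\|z_k-z\|\le\|x_k-z\|\},\\
&W_k=\{z\in H:\langle x_k-x_0,z-x_k\rangle\ge0\},\\
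&x_{k+1}=P_{C\cap H_k\cap W_k}(x_0).
\end{aligned}\tag{1.1}$$

They proved strong convergence when $\mu_k\in[c,1]$ with $c>0$. Nadezhkina and Takahashi [8] combined (1.1) with the extragradient method [5].

The last projection in (1.1) has no closed form in general, and Buong [3] removed $C$ from it. Let $A:C\to H$ be monotone and $L$-Lipschitz, and let $\{T(s):s>0\}$ be a nonexpansive semigroup on $C$. He considered

$$\begin{aligned}
&x_0\in H,\qquad y_k=P_C(x_k-\lambda_kAP_Cx_k),\\
&z_k=x_k-\mu_k\big[x_k-T(s_k)P_C(x_k-\lambda_kAy_k)\big],\\
&x_{k+1}=P_{H_k\cap W_k}(x_0).
\end{aligned}\tag{1.2}$$

Under conditions on the parameters, he obtained strong convergence to a common fixed point that solves the variational inequality for $A$, provided one exists. His counterpart of (1.1) is

$$x_0\in H,\qquad z_k=x_k-\mu_k(x_k-TP_Cx_k),\qquad x_{k+1}=P_{H_k\cap W_k}(x_0).\tag{1.3}$$

Less is known about speed. For methods of Haugazeau's type, Pang [11] proved a rate $O(1/k)$ for the objective value under a linear error bound, and gave particular examples of slow convergence. Madariaga [6] recently studied convergence of a stochastic Haugazeau method. We know of no result that compares the speeds of (1.1) and (1.3).

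This leaves a natural question: *is anything lost when $C$ is removed?*

We answer it for contractions and almost all relaxation sequences. Unless stated otherwise, the $\mu_k$ are **independent and uniformly distributed on $[c,1]$**, and $c=0$ is allowed. Let $p\ne x_0$ be the fixed point.

(a) If $c\le1/3$, then almost surely the iterates of (1.3) either end on $[x_0,p]$ or satisfy $\sum\|x_k-p\|^{1/2}=\infty$. The latter excludes every rate $O(k^{-s})$ with $s>2$. This holds for each contraction, with no smoothness assumption.

(b) If $C$ is acute at $p$ (Definition 2.1) and $c$ is below an explicit bound, then (1.1) converges linearly almost surely.

(c) If $C$ is obtuse at $p$, $\dim H\ge3$, $x_0\in\operatorname{int}C$ and $c\le 1/3$, then for some contraction (1.1) is as slow as in (a) with positive probability.

We do not decide the right-angled case, nor the obtuse case in the plane or with $x_0$ on the boundary. Section 2 proves (a)–(c), and Section 3 applies the results to (1.2) and to positive linear semigroups.

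## 2. Main results

We begin with a definition and some auxiliary facts.

**Definition 2.1.** For distinct $x_0,p\in C$, put
$$\kappa=\inf_{z\in C\setminus\{p\}}\frac{\langle x_0-p,z-p\rangle}{\|x_0-p\|\,\|z-p\|}.$$
The set $C$, seen from $x_0$, is *acute* at $p$ if $\kappa>0$ and *obtuse* at $p$ if $\kappa<0$.

For example, a box or an orthant in $\mathbb R^d$, seen from any interior point, is acute at each vertex.

**Lemma 2.2** (see [10]). *Let $\{\mathcal G_k\}$ be a filtration, let $Y_k\in[0,1]$ be $\mathcal G_{k+1}$-measurable, and put $\bar Y_k=\mathbb E(Y_k\mid\mathcal G_k)$. Let $E\in\sigma(\bigcup_k\mathcal G_k)$. Then, almost surely:*

(i) *$\sum\bar Y_k<\infty$ implies $\sum Y_k<\infty$;*

(ii) *$k^{-1}\sum_{j<k}(Y_j-\bar Y_j)\to0$;*

(iii) *$\mathbb P(E\mid\mathcal G_k)\to\mathbf 1_E$.*

Let $T$ be a $q$-contraction with fixed point $p\ne x_0$, and put $\beta=1-q$. In all proofs we translate and rescale so that
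$$x_0=0,\qquad\|p\|=1.$$
Put $D=C$ for (1.1) and $D=H$ for (1.3), and let $u(x)=TP_Cx-x$. Since $TP_C$ is a $q$-contraction of $H$, the mapping $u$ is $2$-Lipschitz and
$$\langle u(x)-u(y),y-x\rangle\ge\max\{\beta\|x-y\|^2,\ \tfrac12\|u(x)-u(y)\|^2\}.\tag{2.1}$$
Squaring $\|u(x)-(p-x)\|\le q\|p-x\|$ and using $\|u(x)\|\le(1+q)\|p-x\|$, we get
$$\langle u(x),p-x\rangle\ge\left(\tfrac12+\tfrac\beta4\right)\|u(x)\|^2.\tag{2.2}$$

Let $w(x)=\langle x,p-x\rangle$. A *state* is a point $x\in D\setminus\{0,p\}$ with $w(x)\ge0$. At a state we write
$$r=\|x\|,\quad\varepsilon=1-r,\quad e=\frac xr,\quad n=\frac u{\|u\|},\quad X=\min\Big\{1,\frac{\|u\|}{\sin^2\theta}\Big\},$$
where $\theta\in[0,\pi]$ is the angle between $e$ and $n$, and $X=1$ if $\sin\theta=0$. We have $0\le\langle e,p-x\rangle\le\varepsilon$ and $\|x-p\|^2=1-r^2-2w$. Hence
$$w\le\varepsilon\le\|x-p\|\le\sqrt{2\varepsilon},\qquad\beta\|x-p\|\le\|u\|\le2\|x-p\|.\tag{2.3}$$
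Also $\|u\|/2\le\langle n,p-x\rangle\le\varepsilon+\|u\|\sin\theta/\beta$, so
$$\|u\|\le4\varepsilon\quad\text{whenever }\sin\theta\le\beta/4.\tag{2.4}$$

For $\mu\in(0,1]$ put $h=\mu\|u\|/2$. One step of the method sends $x$ to the point $x'$ of least norm in
$$Z=\{z\in D:\ \langle n,z-x\rangle\ge h,\ \langle x,z-x\rangle\ge0\}.$$
Primes denote values at $x'$, and the index $k$ denotes values at $x_k$.

**Lemma 2.3.** *Let $x$ be a state.*

(i) *The point $x'$ is a state, $w'>0$, and $h^2\le\|x'-x\|^2\le r'^2-r^2$. This also holds for $x=0$.*

(ii) *If $w>0$, there are $a\ge0$, $b>0$ and $\nu\in N_D(x')$ such that*
$$x'=ax+bu-\nu,\quad\langle n,x'-x\rangle=h,\quad w'\ge aw,\quad(1-a)r^2\le b\|u\|.$$

(iii) *Let $D=H$. If $h\cos\theta\ge r\sin^2\theta$, then*
$$x'=(r\cos\theta+h)\,n,\tag{2.5}$$
*and we call the step a restart. Otherwise $\sin\theta>0$ and*
$$x'=x+\frac h{\sin\theta}f,\qquad f=\frac{n-e\cos\theta}{\sin\theta},\tag{2.6}$$
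*and we call it a slide. When $r\ge1/2$, a restart requires $X=1$, and a slide gives $w'\ge(1-X)w$.*

*Proof.* (i) By (2.2), $p\in Z$ and $p$ satisfies the first constraint strictly. The two constraints give the bounds for $\|x'-x\|$, and also
$$\langle x',x'-x\rangle\ge\|x'-x\|^2>0.$$
For small $s>0$ we have $p+s(x-p)\in Z$. Optimality of $x'$ then gives $(1-s)w'\ge s\langle x',x'-x\rangle>0$.

(ii) Now $p$ is a Slater point. The multiplier rule gives the formula for $x'$, with $a,b\ge0$ and
$$a\langle x,x'-x\rangle=0,\qquad b\big(\langle n,x'-x\rangle-h\big)=0.$$
Take scalar products of that formula with $x'-x$, $p-x'$ and $x'$, using $x,p,0\in D$. The first gives $b>0$. The second gives $w'\ge aw$, by (2.2). The third gives $r^2\le r'^2\le ar^2+b\|u\|$.

(iii) These are Haugazeau's formulas [1, 4]. In the first case, (2.5) is the projection of $0$ onto the first half-space, and it lies in the second. If $r\ge1/2$, then $\sin^2\theta\le h/r\le\|u\|$.

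In the other case $\theta\neq0$, and $\theta\ne\pi$ by (2.2). The point (2.6) lies on both boundary hyperplanes and equals
$$(1-\chi)x+\frac{h}{\sin^2\theta}\,n,\qquad\chi=\frac{h\cos\theta}{r\sin^2\theta}<1.$$
It is therefore optimal, and $w'\ge(1-\chi)w$ as in (ii). Finally, $\chi\le X$ when $r\ge1/2$. ∎

By (i), $\varepsilon_k$ decreases and $\sum(\mu_k\beta\varepsilon_k/2)^2\le1$. Thus $x_k\to p$ whenever $\sum\mu_k^2=\infty$, which holds almost surely.

For $D=C$ we keep the names restart and slide when the point in (iii) belongs to $C$, since it is then $x'$. Otherwise we call the step *blocked*. In a blocked step $\nu\ne0$, because with $\nu=0$ the multiplier conditions would make $x'$ optimal without the constraint $C$.

We also allow the sequence to be started at an arbitrary state, with the anchor still at $0$. In the next two lemmas, $K$ and the constants in $O(\cdot)$ depend only on $q$. The number $\varepsilon_*\in(0,1/2]$ is small in terms of them.

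**Lemma 2.4.** *Let $c\le1/3$. At every state with $\varepsilon\le\varepsilon_*$,*
$$\mathbb E\big(X'\,\mathbf 1_{\{\text{the step is a slide}\}}\big)\le K\sqrt\varepsilon .$$

*Proof.* Let $\sqrt\varepsilon\le\delta\le\beta/4$. Suppose that two parameters $\mu^1,\mu^2$ give slides to states $z^i=x+s^if$ with $\sin\theta(z^i)\le\delta$. We have
$$\langle e(z^i),f\rangle^2=1-r^2/\|z^i\|^2\le2\varepsilon.$$
So (2.4) yields $|\langle u(z^i),f\rangle|\le4\varepsilon(\sqrt{2\varepsilon}+\delta)\le12\varepsilon\delta$. By (2.1), $\beta|s^1-s^2|\le24\varepsilon\delta$. On the other hand, $|s^1-s^2|\ge|\mu^1-\mu^2|\beta\varepsilon/2$. Hence $|\mu^1-\mu^2|\le48\delta/\beta^2$, and
$$\mathbb P(\text{slide and }\sin\theta'\le\delta)\le K\delta.$$
For $\delta>\beta/4$ this bound is trivial.

By (2.3) and (2.4), $X'\le K\sqrt\varepsilon+\min\{1,4\varepsilon/\sin^2\theta'\}$. Split the slides into the event $\sin\theta'\le\sqrt\varepsilon$ and the events $2^j\sqrt\varepsilon<\sin\theta'\le2^{j+1}\sqrt\varepsilon$, $j\ge0$. The last term then contributes at most $K\sqrt\varepsilon\,(1+\sum_j4^{1-j}2^{j+1})$. ∎

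The next lemma shows that restarts can go on forever only along a straight line.

**Lemma 2.5.** *Let $D=H$ and $c\le1/3$, and start at any state. Almost surely, if all steps are restarts, then $x_k\in[0,p]$ for all large $k$.*

*Proof.* Let $g(x)$ be the probability that the sequence started at $x$ makes at least one slide. Let $G$ be the set of states with $g<1$ and $\varepsilon\le\varepsilon_*$.

From $x\in G$, two consecutive restarts $x\to x'\to x''$ are possible. Thus $\sin^2\theta\le\|u\|\le2\sqrt{2\varepsilon_*}$ at both $x$ and $x'$. By (2.3) and (2.4), both points lie within $4\varepsilon/\beta$ of $p$. Since $n=x'/r'$,
$$\|u\|+\|x-p\|+\|e-p\|+\|n-p\|\le K\varepsilon\quad\text{on }G.\tag{2.7}$$

The number $\rho=r\cos\theta+h$ is uniformly distributed on the interval
$$J(x)=r\cos\theta+\big[\,c\|u\|/2,\ \|u\|/2\,\big],$$
whose length is at least $\|u\|/3$. Put $g_x(\rho)=g(\rho\,n(x))$ if the corresponding step is a restart, and $g_x(\rho)=1$ otherwise. Then $g(x)$ is the mean of $g_x$ over $J(x)$. For $x,y\in G$, put
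$$\omega(x,y)=\frac{|J(x)\cap J(y)|}{\max\{|J(x)|,|J(y)|\}},\qquad\Delta(x,y)=\|n(x)-n(y)\|.$$
Suppose that $g(x)+g(y)<\omega(x,y)$. Averaging $g_x+g_y$ over $J(x)\cap J(y)$, we find $\rho\ge1/2$ such that
$$x^+=\rho\,n(x)\in G,\quad y^+=\rho\,n(y)\in G,\quad g(x^+)+g(y^+)\le\frac{g(x)+g(y)}{\omega(x,y)}.\tag{2.8}$$

*Step 1. If $x,y\in G$ and $\|x\|=\|y\|=1-\varepsilon$, then*
$$\Delta\le K\varepsilon,\qquad\|x-y\|\le K\varepsilon\Delta,\qquad\omega\ge1-K\Delta.\tag{2.9}$$

The first bound follows from (2.7). Since $x+y\perp x-y$, (2.7) also gives
$$|\langle n(y),x-y\rangle|=\big|\langle n(y)-\tfrac{x+y}2,x-y\rangle\big|\le K\varepsilon\|x-y\|.$$
Insert
$$u(x)-u(y)=\|u(x)\|\big(n(x)-n(y)\big)+\big(\|u(x)\|-\|u(y)\|\big)n(y)$$
into (2.1). We obtain $\beta\|x-y\|^2\le K\varepsilon\Delta\|x-y\|+K\varepsilon\|x-y\|^2$, which proves the second bound.

Finally, use $\cos\theta=1-\|n-e\|^2/2$ and $\|n-e\|\le K\varepsilon$. They show that corresponding endpoints of $J(x)$ and $J(y)$ differ by $O(\varepsilon\Delta)$. Both intervals have length at least $\beta\varepsilon/3$, so the third bound follows.

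*Step 2. If $x,y\in G$, $g(x),g(y)\le1/100$ and $\omega(x,y)\ge1/10$, then $n(x)=n(y)$.*

Starting from $(x^0,y^0)=(x,y)$, apply (2.8) repeatedly to obtain pairs $(x^j,y^j)$, with values $\Delta_j$ and $\omega_j$. The first application is possible and gives $g(x^1)+g(y^1)\le1/5$.

Suppose the pairs exist up to an index $j\ge1$. For $i<j$, (2.9) gives
$$\Delta_i/2\le\|x^{i+1}-y^{i+1}\|\le K\varepsilon_*\Delta_{i+1},$$
so $\Delta_{i+1}\ge2\Delta_i$. Hence $\sum_{i=1}^j\Delta_i\le2\Delta_j\le K\varepsilon_*$, and therefore $\prod_{i=1}^j\omega_i\ge1/2$. It follows that $(g(x^j)+g(y^j))/\omega_j\le2/5$, so the next pair exists.

The construction thus never stops, and $2^j\Delta_0\le\Delta_j\le2$ for all $j$. So $\Delta_0=0$.

*Step 3. If $x\in G$, $g(x)\le\varepsilon_*$, and $x$ restarts to a state $y$ with $g(y)\le1/100$, then $n(y)=n(x)$.*

Put $U=\|u(x)\|\ge\beta\varepsilon$ and $R=\{\rho\in J(x):g_x(\rho)\le1/100\}$. Markov's inequality gives $|J(x)\setminus R|\le50\varepsilon_*U$. For $\rho\in R$, let $y_\rho=\rho\,n(x)\in G$ and $V_\rho=\|u(y_\rho)\|$. By (2.2) and (2.3),
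$$V_\rho\ge\beta\langle n(x),p-y_\rho\rangle\ge\beta^2U/4.$$
By (2.7), the endpoints of $J(y_\rho)$ are $\rho+cV_\rho/2$ and $\rho+V_\rho/2$, up to $O(\varepsilon^2)$. Moreover $V_\rho$ is $2$-Lipschitz in $\rho$.

Any two points of $R$ are joined by a finite chain in $R$ with gaps $O(\varepsilon_*U)$. Neighbours in this chain give states with $\omega\ge1/10$. By Step 2, $n(y_\rho)=n(y)$ for all $\rho\in R$.

Now take $\rho\in R$ within $O(\varepsilon_*U)$ of the left endpoint of $J(x)$. Then
$$h=\langle n(x),y_\rho-x\rangle=cU/2+O(\varepsilon_*U).$$
By (2.7), $u(x)-u(y_\rho)=(U-V_\rho)n(x)+O(\varepsilon^2)$ and $\|y_\rho-x\|=O(\varepsilon)$. So (2.1) gives
$$(U-V_\rho)^2\le2(U-V_\rho)h+O(\varepsilon^3).$$
Up to errors $O(\sqrt{\varepsilon_*}\,U)$, we therefore have $(1-c)U\le V_\rho\le U$. Up to the same errors, both $J(x)$ and $J(y_\rho)$ contain $[r+cU,\,r+U/2]$ and have length at most $U/2$. Since $c\le1/3$, we get $\omega(x,y_\rho)\ge1/10$. Step 2 gives $n(x)=n(y_\rho)=n(y)$.

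*Conclusion.* On the event that all steps are restarts, Lemma 2.2(iii) gives $g(x_k)\to0$ almost surely. By Step 3, $n_k$ is eventually constant. By (2.5), the iterates then lie on one ray from $0$. They converge to $p$ and have norm less than $1$, so they lie in $[0,p]$. ∎

**Lemma 2.6.** *Let $D=C$ or $D=H$, and let $c\le1/3$. The following implication holds almost surely. If $\sum\sqrt{\varepsilon_k}<\infty$ and, for some $M\ge1$, all but finitely many blocked steps satisfy*
$$w_{k+1}\ge(1-MX_k)w_k,\qquad X_{k+1}\le M\sqrt{\varepsilon_k},\tag{2.10}$$
*then $x_k\in[0,p]$ for all large $k$.*

*Proof.* By Lemmas 2.4 and 2.2(i), the sum of $X_{k+1}$ over the slides is finite. By (2.10), so is the sum over the blocked steps. A late restart requires $X=1$. Hence, from some index on, a step that is not a restart is never followed by a restart.

Suppose that infinitely many steps are not restarts. Then no late step is a restart, so $\sum X_k<\infty$ and $w_{k+1}\ge(1-MX_k)w_k$ for all large $k$. Since $w_k>0$, this gives $\liminf w_k>0$, contrary to $w_k\le\varepsilon_k\to0$.

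So all steps from some index $j$ on are restarts. The sequence then agrees with the one started at $x_j$ with $D=H$. Apply Lemma 2.5, conditionally on $\mu_0,\dots,\mu_{j-1}$, for each $j$. ∎

**Theorem 2.7.** *Let $T:C\to C$ be a contraction with fixed point $p$, let $x_0\in H\setminus\{p\}$, and let $0\le c\le1/3$. Then, almost surely, the sequence (1.3) either lies in $[x_0,p]$ for all large $k$, or satisfies*
$$\sum_{k=0}^\infty\ \min_{j\le k}\|x_j-p\|^{1/2}=\infty.\tag{2.11}$$

*Proof.* There are no blocked steps, and $\|x_j-p\|\ge\varepsilon_j\ge\varepsilon_k$ for $j\le k$. Apply Lemma 2.6. ∎

We turn to the method that keeps $C$.

**Theorem 2.8.** *Let $T:C\to C$ be a $q$-contraction with fixed point $p$, and let $C$, seen from $x_0\in C\setminus\{p\}$, be acute at $p$. Put*
$$\sigma=(1-q)\kappa/32,\qquad c_0=\sigma^2/4.$$
*If $0\le c\le c_0/2$, then the sequence (1.1) almost surely satisfies*
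$$\limsup_{k\to\infty}\|x_k-p\|^{1/k}\le Q,$$
*where $Q<1$ depends only on $q$ and $\kappa$.*

*The same bound holds for the following deterministic rule. Take $\mu_0=1$. For $k\ge1$, take $\mu_k=1$ if the angle between $x_k-x_0$ and $Tx_k-x_k$ is at most $\sigma$, and $\mu_k=c_0$ otherwise.*

*Proof.* For $z\in C$ with $w(z)\ge0$, acuteness gives
$$\kappa\|z-p\|\le1-\langle p,z\rangle\le1-\|z\|^2\le2(1-\|z\|).\tag{2.12}$$
Call step $j$ *suitable* if either $\theta_j\le\sigma$ and $\mu_j\ge1/2$, or $\theta_j>\sigma$ and $c_0/2\le\mu_j\le c_0$. Fix an integer $N>(32/(c_0\beta\kappa))^2$. We claim that if $r_k\ge1/2$ and steps $k,\dots,k+N-1$ are suitable, then
$$\varepsilon_{k+N}\le(1-\beta/8)\varepsilon_k.\tag{2.13}$$

First suppose that one of these steps has $\theta_j\le\sigma$. Then $h_j\ge\beta\varepsilon_j/4$ and $\|n_j-e_j\|\le\sigma$. Also $\|x_{j+1}-x_j\|\le4\varepsilon_j/\kappa$ by (2.12). Thus
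$$r_{j+1}-r_j\ge\langle e_j,x_{j+1}-x_j\rangle\ge\frac{\beta\varepsilon_j}4-\frac{4\sigma\varepsilon_j}\kappa=\frac{\beta\varepsilon_j}8,$$
and (2.13) follows.

Now suppose that all these steps have $\theta_j>\sigma$. We use Browder's path [2], defined by $v_t=tTv_t\in C$ for $0\le t\le1$. It runs continuously from $0$ to $p$, so it contains a point $v$ with $\langle x_k,v-x_k\rangle=0$.

We have $u(v)=\lambda v$ for some $\lambda\ge0$. Also $w(v)\ge0$: either $v=p$, or $\lambda>0$ and (2.2) applies. Since $\|v\|\ge r_k\ge1/2$ and $\|v-p\|\le1$, we have $\lambda\le4$.

If $v\in W_j$, then $\langle v,v-x_j\rangle\ge\|v-x_j\|^2$. By (2.1) and the Cauchy–Schwarz inequality,
$$\begin{aligned}
\langle u_j,v-x_j\rangle&\ge\tfrac12\|u_j-\lambda v\|^2+\lambda\|v-x_j\|^2\ge\frac{\|u_j-\lambda x_j\|^2}{2+\lambda}\\
&\ge\frac{\sin^2\sigma}{6}\|u_j\|^2\ge\frac{c_0}2\|u_j\|^2.
\end{aligned}$$
So $v\in C\cap H_j\cap W_j\subset W_{j+1}$. By induction $v\in W_{k+N}$, and hence $r_{k+N}\le\|v\|$. With (2.12), this gives
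$$\sum_{j=k}^{k+N-1}\|x_{j+1}-x_j\|^2\le\|v\|^2-r_k^2=\|v-x_k\|^2\le\frac{16\varepsilon_k^2}{\kappa^2}.$$
If (2.13) failed, each of these steps would have length at least $c_0\beta\varepsilon_k/8$. This contradicts the choice of $N$, and the claim is proved.

Under the deterministic rule every step with $j\ge1$ is suitable. With random parameters, each block of $N$ steps is suitable with conditional probability at least $\pi_0=(c_0/2)^N$. By Lemma 2.2(ii), the suitable blocks almost surely have lower density at least $\pi_0$. Now (2.12) and (2.13) give the result with $Q=(1-\beta/8)^{\pi_0/N}$. ∎

The next theorem shows that the guarantee is lost once the angle in Definition 2.1 exceeds a right angle.

**Theorem 2.9.** *Let $\dim H\ge3$, $x_0\in\operatorname{int}C$ and $p\in C\setminus\{x_0\}$. Suppose that $C$, seen from $x_0$, is obtuse at $p$. Then there is a contraction $T:C\to C$ with fixed point $p$ such that, for each $c\in[0,1/3]$, the sequence (1.1) satisfies (2.11) with positive probability.*

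*Proof.* There is $z\in C$ with $\langle p,z\rangle>1$, and $z/\langle p,z\rangle$ is interior to $C$. Hence $p+\ell e_2\in\operatorname{int}C$ for some $\ell>0$ and some unit vector $e_2\perp p$. Choose a unit vector $e_1$ orthogonal to $p$ and $e_2$. Write
$$x=(1-\xi)p+y,\quad y=y_1e_1+\bar y,\quad\eta=\|y\|/\xi,\quad m=\|\bar y\|/|y_1|,$$
where $y\perp p$ and $\bar y\perp e_1$. At a state, $0<\xi<1$ and $\|y\|^2\le\xi\le2\varepsilon$.

Since $0$ and $p+\ell e_2$ are interior points, there is $\alpha\in(0,1)$ with two properties. First, every point with $0<\xi\le1$ and $\eta\le\alpha$ is interior to $C$. Second, for all $z\in C$ near $p$ and all $\nu\in N_C(z)$,
$$\langle\nu,p\rangle\ge0,\qquad\langle\nu,e_2\rangle\le-2\alpha\|\nu\|.\tag{2.14}$$
Put
$$m_0=\tan(\tfrac12\arctan\alpha),\qquad\eta_0=\alpha m_0^{96}/24,\qquad\delta=\eta_0^2/180.$$
Let $\tau(\eta)$ equal $1/16$ on $[2\eta_0,\alpha/4]$, vanish outside $(\eta_0,\alpha/2)$, and be linear on the two remaining intervals. Set $\tau=0$ where $\xi\le0$. Since $|\eta\,d\tau/d\eta|\le1/8$, the mapping $x\mapsto\tau\bar y$ is $(1/4)$-Lipschitz. Define
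$$Tx=P_C\Big(x+\delta\big[p-x-\tau\bar y+\tfrac14(\varrho-\|x-z_*\|)_+\,e_1\big]\Big).$$
The point $z_*\in(0,p)$ and the small radius $\varrho>0$ are chosen at the end. Then $T$ is a $(1-\delta/2)$-contraction fixing $p$.

At states outside the ball $B(z_*,\varrho)$ the projection is inactive. Indeed, its argument either lies in $[x,p]$ or has $\eta\le\alpha$. At these states,
$$u=\delta(p-x-\tau\bar y).$$
We study such states with $y_1\ne0$, $w>0$ and $\varepsilon\le\varepsilon_*$. Here $K$ and $\varepsilon_*$ may depend on $C$, $p$ and $\alpha$, but not on $z_*$ or $\varrho$.

*Step 1. States with $\eta\ge\eta_0$.* The component of $u$ orthogonal to $x$ is $\delta(p-\lambda x-\tau\bar y)$, where
$$\lambda=(1-\xi-\tau\|\bar y\|^2)/r^2\in[1/2,3/2].$$
Its norm is at least $\delta\|y\|/2$, while $\|u\|\le3\delta\|y\|/\eta_0$. Thus $\sin\theta\ge\eta_0/6$ and
$$X\le K\sqrt\varepsilon<1.\tag{2.15}$$
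So the half-space step is a slide, to the point
$$x'=x+t(p-\lambda x-\tau\bar y),\qquad t=\frac{\mu\delta}{2\sin^2\theta}\le\frac1{10}.$$
In coordinates,
$$y_1'=(1-t\lambda)y_1,\quad\bar y'=(1-t\lambda-t\tau)\bar y,\quad\xi-\xi'=t\,\frac{\|y\|^2+\tau(1-\xi)\|\bar y\|^2}{r^2}\in[0,\xi/2].$$
Hence
$$\eta\exp(-3t)\le\eta'\le2\eta,\qquad m'\le m\exp(-t\tau).\tag{2.16}$$
If $\tau>0$, then $\eta'\le\alpha$. If $\tau=0$, then $\lambda\ge1$ and $x'$ is a convex combination of $0$, $x$ and $p$. In both cases $x'\in C$, so the step is not blocked.

Suppose such steps lead from $\eta>\alpha$ to $\eta<\eta_0$. By (2.16), those starting with $\eta\in[2\eta_0,\alpha/4]$ satisfy $3\sum t\ge\ln(\alpha/(8\eta_0))-1$. So the passage multiplies $m$ by at most $\exp(-\sum t/16)\le m_0^2$.

*Step 2. States with $\eta<\eta_0$ and $m\le m_0$.* Here $u=\delta(p-x)$. A restart or a slide gives $y'\in\mathbb Ry$, and $y'\ne0$ except for at most one value of $\mu$. Such a step therefore almost surely preserves $m$.

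Consider a blocked step, with $a,b,\nu$ as in Lemma 2.3(ii). Since $\nu\neq0$, the point $x'$ is on the boundary of $C$, so $\eta'>\alpha$. Put $\hat y=y/\|y\|$, and let $\nu_*$ be the component of $\nu$ orthogonal to $p$ and $\hat y$. Since $|\langle\hat y,e_2\rangle|\le m_0\le\alpha$, (2.14) gives $\|\nu_*\|\ge\alpha\|\nu\|$. Moreover,
$$y'=\zeta\hat y-\nu_*,\qquad\zeta=(a-b\delta)\|y\|-\langle\nu,\hat y\rangle.\tag{2.17}$$
From $\langle\nu,x'-p\rangle\ge0$ and $\langle\nu,p\rangle\ge0$ we obtain $\|\nu_*\|^2\le\|\nu\||\zeta|$. Therefore
$$\|\nu_*\|\le|\zeta|/\alpha,\qquad\|\nu\|\le|\zeta|/\alpha^2.$$
The lines $\mathbb Ry$ and $\mathbb Ry'$ thus make an angle of at most $\pi/2-\arctan\alpha$. This gives $m'\le1/m_0$.

We next verify (2.10). Its second inequality is (2.15) at $x'$. The first is clear if $a\ge1$, so let $a<1$. The equality $\langle n,x'-x\rangle=h$ reads
$$\xi\xi'+\|y\|\zeta=(1-\mu\delta/2)(\xi^2+\|y\|^2).$$
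Since $\|y\|,\xi,\xi'\le2\varepsilon$, we get $|\zeta|\le K\varepsilon^2/\|y\|$. Then (2.17) gives $b\le K\varepsilon^2/\|y\|^2$. But
$$\sin\theta=\frac{\|y\|}{r\|p-x\|}\le\frac{2\|y\|}\varepsilon,$$
so $1-a\le4b\|u\|\le K\|u\|/\sin^2\theta$. As also $1-a\le1$, we have $1-a\le KX$, and (2.10) follows from $w'\ge aw$.

*Step 3. Leaving the axis.* Without the term containing $\varrho$, the parameters $\mu_k=3/4$ produce the points $(1-(1-3\delta/8)^k)p$. Let $z_*$ be one of them, of index $l$, with $1-\|z_*\|<\varepsilon_*$. Take $\varrho$ small, and consider the event that $\mu_0,\dots,\mu_l$ are sufficiently close to $3/4$. It has positive probability.

On this event, $x_0,\dots,x_l$ lie on $[0,p]$, and only $x_l$ lies in the open ball $B(z_*,\varrho)$. Step $l$ is a restart to a state with $y_1>0$, $m=0$ and norm greater than $\|z_*\|+\varrho$. Norms increase, so the sequence never returns to the ball.

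From then on, almost surely, only blocked steps can increase $m$. By Steps 1 and 2 and induction, each of them leaves $m\le1/m_0$, and $m\le m_0$ holds again by the next visit to $\eta<\eta_0$. Hence all later blocked steps satisfy (2.10), and no later iterate lies on $[0,p]$. Lemma 2.6 gives $\sum\sqrt{\varepsilon_k}=\infty$, which implies (2.11). ∎

## 3. Applications

We first compare (1.2) with the version that keeps $C$. A point $p\in C$ is a *sharp solution* of the variational inequality for $A$ (compare [7]) if, for some $\gamma>0$,
$$\langle Ap,z-p\rangle\ge\gamma\|z-p\|\qquad\forall z\in C.\tag{3.1}$$
The solution of a finite-dimensional linear program is sharp whenever it is unique.

**Theorem 3.1.** *Let $A:C\to H$ be monotone and $L$-Lipschitz, with a sharp solution $p\ne x_0$. Let $\{T(s):s>0\}$ be a nonexpansive semigroup on $C$ fixing $p$. Fix any times $s_k>0$ and any $\lambda_k$ in a compact subset of $(0,1/L)$.*

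(i) *If $0\le c\le1/3$, then almost surely the sequence (1.2) either lies in $[x_0,p]$ for all large $k$ or satisfies (2.11).*

(ii) *Suppose that $x_0\in C$, that $C$ is acute at $p$ as seen from $x_0$, and that $0\le c\le2^{-13}\kappa^2$. If the last step of (1.2) is replaced by $x_{k+1}=P_{C\cap H_k\cap W_k}(x_0)$, then $x_k\to p$ linearly almost surely.*

*Proof.* Put $t_k=P_C(x_k-\lambda_kAy_k)$ and $u_k=T(s_k)t_k-x_k$. The extragradient estimate [3, (2.1)–(2.3)], with the term $\langle Ay_k,y_k-p\rangle$ retained, is
$$\|t_k-p\|^2\le\|x_k-p\|^2-(1-\lambda_k^2L^2)\|x_k-y_k\|^2-2\lambda_k\langle Ay_k,y_k-p\rangle.$$
The last scalar product is at least $\gamma\|y_k-p\|$, and $\|x_k+u_k-p\|\le\|t_k-p\|$. So, for either method, $p\in H_k\cap W_k$ by induction. As in Section 2, $\varepsilon_k$ is nonincreasing,
$$\varepsilon_k\le\|x_k-p\|\le\sqrt{2\varepsilon_k},\qquad\sum\mu_k^2\|u_k\|^2\le4.$$
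If $\inf\varepsilon_k>0$, then $\|x_k-y_k\|+\|y_k-p\|$ is bounded away from zero. By the estimate above, so is $\|u_k\|$. This is impossible when $\sum\mu_k^2=\infty$. Thus $x_k\to p$ almost surely.

By (3.1), $N_C(p)$ contains the ball of radius $\lambda_k\gamma$ about $-\lambda_kAp$. Hence $y_k=t_k=p$ as soon as $\|x_k-p\|\le\lambda_k\gamma/2$. From some index $j$ on, the sequence is therefore either equal to $p$ or generated by the constant contraction $T\equiv p$. The proofs of Theorems 2.7 and 2.8 hold from any starting state. Apply them conditionally on $\mu_0,\dots,\mu_{j-1}$, for each $j$. ∎

This comparison concerns the hybrid iterates $x_k$. As is usual for sharp problems, the auxiliary points $y_k$ reach $p$ after finitely many steps in both methods.

**Example 3.2.** Let $C=\mathbb R^2_+$, $A\equiv(1,1)$, $T(s)=I$, $\lambda_k=1$ and $x_0=(2,1)$. Then $p=0$ and $\kappa=1/\sqrt5$. Let $\Lambda$ be the union of the line $\mathbb Rx_0$ and the horizontal line at height $1/2$.

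In (1.2), $u_k=-\min\{x_k,(1,1)\}$ coordinatewise, and this vector is parallel to $x_0$ only if $x_k\in\Lambda$. Almost surely $x_1\notin\Lambda$. If $x_k\notin\Lambda$, formulas (2.5) and (2.6) show that only finitely many values of $\mu_k$ give $x_{k+1}\in\Lambda$.

So the first alternative in Theorem 3.1(i) has probability zero. For $c\le2^{-13}/5$, the method with $C$ converges linearly almost surely, while (1.2) almost surely satisfies (2.11).

The same separation occurs for positive linear semigroups, such as the discrete heat semigroup with Dirichlet conditions.

**Theorem 3.3.** *Let $C=\mathbb R^d_+$, and let $B$ be a matrix with nonpositive off-diagonal entries such that $B+B^{\mathsf T}$ is positive definite. Fix $s>0$ and put $T=\exp(-sB)$. Suppose that $x_0$ has positive entries and is not an eigenvector of $T$. Then, for all sufficiently small $c\ge0$, almost surely (1.1) converges linearly to $p=0$ and (1.3) satisfies (2.11).*

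*Proof.* The matrix $T$ has nonnegative entries and norm less than $1$. Also $\kappa=\min_i(x_0)_i/\|x_0\|>0$. So Theorem 2.8 applies to (1.1).

Suppose that two consecutive iterates $x_k,x_{k+1}$ of (1.3), with $k\ge1$, lie on $[x_0,0]$. By Lemma 2.3, the step between them is a restart and $x_k\ne0$. Then $Tx_k-x_k$ is parallel to $x_0$, which makes $x_0$ an eigenvector of $T$. This is excluded, so Theorem 2.7 gives (2.11). ∎
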